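# On Consistency of Approximate Bayesian Computation at Every Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the consistency of approximate Bayesian computation (ABC) at a fixed true parameter when the tolerance may be arbitrarily small and may depend on the data and the simulations. We give a condition that is necessary and sufficient for all summary statistics of a given accuracy to yield consistent inference. In a regular $p$-dimensional model with $T$ observations it reads $\alpha_T\min\{1/q_T,\,K_TT^{p/2}\}\to0$. Here $\alpha_T$ is the probability that the summary strays from its limit, $q_T$ is the fraction of simulations retained, and $K_T$ is the strict kissing number of the norm used to compare summaries. For exponentially accurate summaries of independent, identically distributed data, consistency at all small tolerances is guaranteed exactly when the number of summaries is $o(T)$. We also find the exact worst-case concentration rate for every simulation budget. No central or local limit theorem for the summaries is assumed.

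*MSC2020 Subject Classification*: 62F15, 62F12, 42B25

## 1 Introduction

Approximate Bayesian computation retains those draws from the prior whose simulated summary statistics fall within a tolerance $\varepsilon$ of the observed summaries. Users usually make $\varepsilon$ as small as they can afford, and choose it after seeing the simulations. A large-sample justification of the method should therefore cover tolerances that are very small and random.

The main theorem of Frazier, Martin and Robert (2015), hereafter FMR, states that ABC is consistent, as the sample size $T\to\infty$ and $\varepsilon\to0$, if the summaries converge uniformly to a continuous one-to-one function of the parameter. Their argument lets $T\to\infty$ first, although they also assert that no link between $T$ and $\varepsilon$ is needed. Example 1 below shows that this assertion fails under their hypotheses. Later work, beginning with Frazier *et al.* (2018) and Li and Fearnhead (2018), either keeps the tolerance above the sampling error of the summaries or assumes a local approximation to their distribution.

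This paper determines when the tolerance can be left unrestricted. Our results are as follows.

1. A finite-sample inequality controls the output of the algorithm at all tolerances simultaneously, for any model, summary and number of simulations (Proposition 1).
2. The resulting condition for consistency is also necessary, over the class of summaries of a given accuracy (Theorem 1). This gives sharp thresholds for the accuracy and the number of the summaries (Corollary 1).
3. Under polynomial or exponential tail bounds, we obtain matching upper and lower bounds on the worst-case concentration rate (Theorem 2). With a fixed number of root-$T$ summaries in a regular model, ABC concentrates at rate $\varepsilon+T^{-1/2}$ for all $\varepsilon$ at once. With $d_T$ sub-Gaussian summaries, the worst case over small tolerances is $\sqrt{d_T/T}$, even for a scalar parameter.

Section 2 sets out the algorithm and reviews earlier theory. Section 3 treats consistency and gives two examples of failure. Section 4 treats rates, and Section 5 concludes. Proofs are collected in an appendix.

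## 2 ABC: the Algorithm and Existing Theory

Let $\Theta$ be a metric space with prior $\Pi$, and let $\aleph_\delta$ be the open ball of radius $\delta$ around the true value $\theta^0$. For each $T$, the model is a probability kernel $\theta\mapsto P_\theta$ on a standard Borel space, and the data are $y\sim P_0=P_{\theta^0}$. The summary $\eta$ takes values in $\mathbb R^d$, equipped with a norm $\|\cdot\|$. The dimension and the norm may change with $T$. We often suppress the index $T$.

**Algorithm 1.**

1. Draw $(\theta^i,z^i)$, $i=1,\dots,N$, independently from $J(d\theta,dz)=\Pi(d\theta)P_\theta(dz)$.
2. Choose $\varepsilon\ge0$, possibly using $y$ and the draws.
3. Retain the draws lying in $S_\varepsilon=\{(\theta,z):\|\eta(z)-\eta(y)\|\le\varepsilon\}$.

Write $J_N$ for the empirical measure of the draws. We allow $N=\infty$, with $J_\infty=J$, which gives the ideal ABC posterior. In either case the output is
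$$\Pi_\varepsilon(A)=\frac{J_N(S_\varepsilon\cap\{\theta\in A\})}{J_N(S_\varepsilon)}.$$
Fix a minimal acceptance rate $q=q_T\in[1/N,1)$, and define the admissible tolerances
$$\mathcal E=\{\varepsilon\ge0:\ J_N(S_\varepsilon)>0,\ J_N(S_\varepsilon)\ge q\}.$$
The choice $q=1/N$, meaning $q=0$ when $N=\infty$, admits every tolerance at which the output is defined. For $q>0$, the *quantile tolerance* $\hat\varepsilon=\min\mathcal E$ gives the nearest-neighbour rule used in practice (Biau *et al.*, 2015). The symbol $\Pr$ refers to the data and the draws jointly. Suprema over $\varepsilon$ below are measurable by right-continuity, and an empty supremum is zero.

The closest earlier results are those of Frazier *et al.* (2018). Suppose that the summaries converge at rate $1/v_T$ and that the prior has local dimension $p$. Their Theorem 1 gives a concentration radius that deteriorates for small tolerances. After tuning the tolerance, the radius is $v_T^{-\kappa/(\kappa+p)}$ for tails $x^{-\kappa}$, and $(\log v_T)^{1/\tau}/v_T$ for tails $\exp(-x^\tau)$. Their Theorem 2 reaches $1/v_T$ when $\kappa>p$. It assumes a central limit theorem and, if $\varepsilon=o(1/v_T)$, a local limit condition.

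Li and Fearnhead (2018) assume approximations to the density of the summary. Lawless *et al.* (2023) allow some statistics to converge slowly or not at all. They require small-ball expansions for these, and a tolerance above the sampling error of the remaining statistics. Tolerances at or above the sampling error are also used by Bernton *et al.* (2019) and Legramanti *et al.* (2025) for discrepancy-based ABC, and by Nguyen (2026) in nonparametric problems. At the other extreme, Marin *et al.* (2014) and Frazier *et al.* (2024) study inference conditional on the exact value of the summary.

We borrow three ideas from outside ABC. The first is Besicovitch's maximal inequality, whose best constant Aldaz (2021) identified as the strict kissing number. The kissing configuration behind that result also drives our lower bounds. The second is the exchangeability argument of Stone (1977) for nearest neighbours. The third is the passage from the prior predictive law to the true law, which goes back to Schwartz (1965) and which Kleijn (2021) formalized as remote contiguity.

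## 3 ABC and Uniform Consistency

### 3.1 Consistency and the Tolerance

**Definition 1.** ABC is *uniformly consistent* if, for every $\delta>0$, there is $\bar\varepsilon>0$ such that
$$\sup_{\varepsilon\in\mathcal E,\ \varepsilon<\bar\varepsilon}\Pi_\varepsilon(\Theta\setminus\aleph_\delta)\overset{P}{\to}0\qquad(T\to\infty).$$

This implies consistency for every admissible rule whose tolerance tends to zero in probability, at any speed.

Only part of the summary needs to converge. Let $|\cdot|\le\|\cdot\|$ be a seminorm on $\mathbb R^d$, such as $\|\cdot\|$ itself or the norm of an identifying block of coordinates. Let $b:\Theta\to\mathbb R^d$ be a measurable binding function. Put $b^0=b(\theta^0)$ and
$$\rho(\theta)=|b(\theta)-b^0|,\qquad a_T(u)=\int P_\theta\{|\eta-b(\theta)|>u\}\,\Pi(d\theta).$$
We assume that $\rho$ does not depend on $T$.

Two further quantities enter the results. The first depends only on the norm. The *strict kissing number* $K=K_T$ is the largest number of unit vectors whose pairwise distances all exceed one. Clearly $K\ge2$. There is a universal $c_0>0$ such that, for every norm,
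$$e^{c_0d}\le K\le3^d.\tag{1}$$
The upper bound holds because the balls of radius $1/2$ around these vectors are disjoint and lie in a ball of radius $3/2$. For the lower bound see Talata (1998), Arias-de-Reyna *et al.* (1998), and Swanepoel (2017, Section 2.3).

The second depends only on the model, the prior and $\theta^0$. Let $M=\int P_\theta\,\Pi(d\theta)$ be the prior predictive law, and let
$$\beta_T(x)=\sup\Big\{\int\phi\,dP_0:\ 0\le\phi\le1,\ \int\phi\,dM\le x\Big\}$$
be the greatest power of a level-$x$ test of $M$ against $P_0$. Define
$$R_T(\alpha)=\min\{\alpha/q_T,\ \beta_T(K_T\alpha)\},$$
where the first term is infinite if $q_T=0$. The function $R_T$ is nondecreasing. Replacing $\phi$ by $\phi/C$ shows that
$$\beta_T(Cx)\le C\beta_T(x),\qquad R_T(C\alpha)\le CR_T(\alpha)\qquad(C\ge1).\tag{2}$$

**Proposition 1.** *For $r>0$, let*
$$\xi_T(r)=\int_{\rho>r}P_\theta\{|\eta-b(\theta)|>\rho(\theta)/2\}\,\Pi(d\theta).$$
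*For every $T$, $N$, $q$ and $t\in(0,1]$,*
$$\Pr\Big\{\sup_{\varepsilon\in\mathcal E}\Pi_\varepsilon(\rho>2\varepsilon+r)>t\Big\}\le P_0\{|\eta-b^0|>r/2\}+\frac2t\,R_T(\xi_T(r)).$$

The asymptotic results use the following conditions.

**[S1]** For every $u>0$, $P_0\{|\eta-b^0|>u\}\to0$ and $a_T(u)\to0$.

**[S2]** The function $\rho$ is continuous at $\theta^0$, and $\inf_{\theta\notin\aleph_\delta}\rho(\theta)>0$ for every $\delta>0$.

**[D]** $\Pi(\{\theta^0\})<1$, and for each $T$ the laws $P_\theta$ are atomless and form a totally bounded set in total variation.

The hypotheses of FMR imply [S1] and [S2]. Condition [D] is used only for lower bounds. By Scheffé's lemma, total boundedness holds if $\Theta$ is compact and the densities are continuous in $\theta$.

We call $\sup_\theta P_\theta\{|\eta-b(\theta)|>u\}$, for $u>0$, the *error probabilities* of $\eta$. For a sequence $\alpha_T\to0$ in $(0,1)$, let $\mathcal S(\alpha)$ be the class of summary sequences whose error probabilities are $O(\alpha_T)$ for every $u$.

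**Theorem 1.** *Assume [S2].*

*(a) If $\eta$ satisfies [S1] and $R_T(a_T(u))\to0$ for every $u>0$, then ABC based on $\eta$ is uniformly consistent. The number $\bar\varepsilon$ depends only on $\delta$ and $\rho$.*

*(b) Assume [D], let $\eta$ satisfy [S1], and let $\alpha_T\to0$ be a sequence in $(0,1)$ with $c=\limsup R_T(\alpha_T)>0$. Then there are summaries $\tilde\eta$ and events $F_T$ with*
$$\sup_{z\notin F_T}|\tilde\eta(z)-\eta(z)|\to0,\qquad\sup_\theta P_\theta(F_T)=O(\alpha_T),\tag{3}$$
*for which ABC is not uniformly consistent. If $q_T>0$ and $\gamma\in(0,1/8)$, they can be chosen so that, for some $\delta>0$ and constants $\varepsilon_T\to0$,*
$$\limsup_T\ \Pr\{\hat\varepsilon=\varepsilon_T,\ \Pi_{\hat\varepsilon}(\aleph_\delta)\le\gamma\}\ge(1-8\gamma)c.\tag{4}$$

*(c) Assume [D] and that $\mathcal S(\alpha)$ is nonempty. Then ABC is uniformly consistent for every member of $\mathcal S(\alpha)$ if and only if $R_T(\alpha_T)\to0$.*

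To make the criterion explicit, let $f_0$ and $m$ be densities of $P_0$ and $M$ with respect to a common measure. Given positive numbers $L_T$, consider the following conditions under $P_0$.

**[L1]** $f_0(y)/m(y)=O_P(L_T)$.

**[L2]** $m(y)/f_0(y)=O_P(1/L_T)$.

In regular $p$-dimensional models, both hold with $L_T=T^{p/2}$, by the Laplace expansion of the marginal likelihood (Clarke and Barron, 1990). Put
$$\Lambda_T=\min\{1/q_T,\ K_TL_T\}.$$

**Corollary 1.** *Assume [S2] and [D], and that the class of summaries in question is nonempty.*

*(i) Under [L1] and [L2], ABC is uniformly consistent for all members of $\mathcal S(\alpha)$ if and only if $\alpha_T\Lambda_T\to0$.*

*(ii) Let the observations be i.i.d. from a dominated model, and let $\Pi$ charge every Kullback–Leibler neighbourhood of the true law. ABC is uniformly consistent for all summaries whose error probabilities are exponentially small in $T$ if and only if $\min\{d_T,\log(1/q_T)\}=o(T)$.*

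*(iii) Let $d$ be fixed and $q_T\to0$. ABC is uniformly consistent for all summaries whose error probabilities tend to zero if and only if $\Pi(\{\theta^0\})>0$.*

**Remark 1.** Suppose that $|\cdot|=\|\cdot\|$, that $\theta^0$ is in the support of $\Pi$, and that $N\to\infty$. If $\|\eta(y)-b^0\|\le u$, the tolerance $3u$ accepts every pair with $\rho(\theta)\le u$ and $\|\eta(z)-b(\theta)\|\le u$. Under [S1] and [S2], the proportion of such pairs tends in probability to $\Pi(\rho\le u)>0$. Hence $\hat\varepsilon\to0$ in probability whenever $0<q_T\to0$, and part (a) covers the quantile rule, even with a single retained draw.

**Remark 2.** By the same argument, any fixed $\varepsilon>0$ is admissible with probability tending to one for a suitable constant $q>0$. Then $R_T(a_T(u))\le a_T(u)/q\to0$. Thus part (a) contains Theorem 1 of FMR, read with $T\to\infty$ before $\varepsilon\to0$. Corollary 1(iii) shows that, for a continuous prior, convergence of the summaries alone cannot support any prescribed sequence $q_T\to0$.

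**Remark 3.** Condition [L1] can be checked without evaluating the likelihood. Let $A_\gamma=\{\theta:\|P_\theta-P_0\|_{TV}\le\gamma\}$. It suffices that $\liminf L_T\Pi(A_\gamma)>0$ for every $\gamma>0$. Indeed, the event $E=\{f_0>xL_Tm\}$ satisfies
$$\Pi(A_\gamma)\{P_0(E)-\gamma\}\le M(E)\le1/(xL_T).$$
Marginalization does not increase total variation, so this check can be made on the complete data of a latent variable model.

### 3.2 Failure of ABC at Small Tolerances

In both examples $N=\infty$, the prior is uniform, and $|\cdot|=\|\cdot\|$.

**Example 1 (Insufficient accuracy).** Let $z_t=\theta+e_t$ with i.i.d. standard normal errors, $\Theta=[-1,1]$ and $\theta^0=0$. The variable $V=\Phi\{(z_1-z_2)/\sqrt2\}$ is uniform and is a function of the errors alone. Set $\eta(z)=0$ if $|\bar z|\le T^{-1/3}$ or $V\le T^{-1/4}$, and $\eta(z)=\bar z$ otherwise. When $V>T^{-1/4}$,
$$\sup_\theta|\eta(z(\theta))-\theta|\le|\bar e|+T^{-1/3},$$
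so all the hypotheses of FMR hold with $b(\theta)=\theta$.

With probability tending to one, $\eta(y)=0$. Every tolerance $\varepsilon\le T^{-1/3}$ then accepts exactly when $\eta(z)=0$. The event $\{V\le T^{-1/4}\}$ is independent of $\theta$, while $M(|\bar z|\le T^{-1/3})\le T^{-1/3}$. The ABC posterior is therefore within $T^{-1/12}$ of the *prior* in total variation.

**Example 2 (Too many summaries).** Failure with $d_T$ proportional to $T$ does not require a contrived statistic. Let the $y_t$ be i.i.d. $N(0,\theta)$, with $\Theta=[1/2,2]$, $\theta^0=1$ and $T=2n$. Use the maximum norm and
$$\eta(y)=\big(s^2,\ y_1/\sqrt n,\dots,y_n/\sqrt n\big),\qquad s^2=\frac1n\sum_{t>n}y_t^2.$$
This statistic is sufficient. Its error probabilities around $b(\theta)=(\theta,0,\dots,0)$ are exponentially small. At $\varepsilon=n^{-1/2}$, the acceptance probability given $\theta$ is
$$\ell(\theta)=P_\theta\{|s^2(z)-s^2(y)|\le\varepsilon\}\prod_{t\le n}h_\theta(y_t),$$
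where $h_\theta(x)$ is the $N(0,\theta)$ probability of $[x-1,x+1]$.

The ratio of the densities of $s^2$ at $x$, under $\theta$ and under $1$, is $\exp[-\frac n2\{\log\theta+x(1/\theta-1)\}]$. Both $\log h_\theta(x)$ and its $\theta$-derivative are $O(1+x^2)$ uniformly in $\theta$. By the uniform law of large numbers, $n^{-1}\log\{\ell(\theta)/\ell(1)\}$ converges uniformly in probability to
$$Q(\theta)=-\tfrac12(\log\theta+1/\theta-1)+\mathrm E\log\{h_\theta(Y)/h_1(Y)\},\qquad Y\sim N(0,1).$$
Let $\mu=-h_1'/h_1$. Then $\mu(x)$ is the mean of a standard normal restricted to $[x-1,x+1]$, and it lies strictly between $0$ and $x$ for $x\ne0$. The heat equation $\partial_\theta h_\theta=h_\theta''/2$ and Gaussian integration by parts give
$$Q'(1)=\tfrac12\mathrm E\{\mu(Y)^2-\mu'(Y)\}=-\tfrac12\mathrm E[\mu(Y)\{Y-\mu(Y)\}]<0.$$
Since $Q(1)=0$, there is $c>0$ with $Q>2c$ on some interval and $Q<c$ on some $\aleph_\delta$. Hence $\Pi_\varepsilon(\aleph_\delta)\to0$ in probability. The mechanism is the bias from coarse matching of individual observations, studied by Dean *et al.* (2014).

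## 4 Rates of Concentration

### 4.1 The Worst-Case Rate

We use prior and tail conditions of the form considered by Frazier *et al.* (2018). From here on, $C$ denotes a constant free of $T$ that may change between occurrences.

**[V1]** For some $p>0$, $C^{-1}r^p\le\Pi(\rho\le r)\le Cr^p$ for $0<r\le1$.

**[V2]** There are $v_T\to\infty$, $u_0\in(0,1]$ and a $\Pi$-integrable function $g$, bounded on $\{\rho\le u_0\}$, such that
$$P_\theta\{|\eta-b(\theta)|>u\}\le g(\theta)\,\psi(v_Tu/C)\qquad(\theta\in\Theta,\ 0<u\le u_0).$$
Here either $\psi(x)=x^{-\kappa}$ with $\kappa>p$, or $\psi(x)=\exp(-x^\tau)$ with $\tau>0$.

Define
$$\Gamma_T=\max\{2,\ \Lambda_T/v_T^p\},\qquad r_T=\frac{x_T}{v_T},\qquad x_T=\begin{cases}\Gamma_T^{1/(\kappa-p)}&\text{for polynomial tails,}\\(\log\Gamma_T)^{1/\tau}&\text{for exponential tails.}\end{cases}$$

**Theorem 2.** *Assume [V1], [V2], [L1] and $r_T\to0$.*

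*(a) For every $\omega_T\to\infty$,*
$$\sup_{\varepsilon\in\mathcal E}\Pi_\varepsilon(\rho>2\varepsilon+\omega_Tr_T)\overset P\to0.$$
*If $|\cdot|=\|\cdot\|$ and $0<q_T\to0$, then $\hat\varepsilon=O_P(q_T^{1/p}+1/v_T)$, so the quantile rule concentrates at rate $q_T^{1/p}+r_T$.*

*(b) Assume also [D], that $0<q_T\to0$, and that either [L2] holds or $L_T=v_T^p$. For every $\gamma\in(0,1/9)$, there are $c>0$ and summaries $\tilde\eta$, satisfying [V2] with the same $b$, $v_T$ and $\psi$, for which*
$$\liminf_T\ \Pr\Big\{\Pi_{\hat\varepsilon}\big(\rho\le c\,(q_T^{1/p}+r_T)\big)\le\gamma\Big\}\ge1-9\gamma.$$

**Remark 4.** If $d$ is fixed and $L_T=v_T^p$, then $r_T\asymp1/v_T$. This removes both the polynomial and the logarithmic loss in Theorem 1 of Frazier *et al.* (2018). It needs no tuning of the tolerance and none of the limit theorems assumed in their Theorem 2. In their place stands [L1], which does not involve the summary.

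**Remark 5.** For $L_T=T^{p/2}$, $v_T=\sqrt T$ and $\tau=2$, the bounds (1) show that the worst-case rate of the quantile rule is
$$q_T^{1/p}+\left[\frac{\min\{d_T,\ \log(2+q_T^{-1}T^{-p/2})\}}{T}\right]^{1/2}.$$
When $d_T\to\infty$, reducing $q_T$ far below $T^{-p/2}$ makes this rate worse, even with $N=\infty$. This cost of dimension is distinct from Monte Carlo error.

### 4.2 The Role of Additional Statistics

Corollary 1 of FMR appends convergent statistics to an identifying set. By taking $|\cdot|$ to ignore the appended coordinates, we can allow them to be arbitrary and their number to grow.

**Example 3 (Moving average model).** Let $y_t=e_t+\theta_1e_{t-1}+\theta_2e_{t-2}$ with i.i.d. standard normal errors. Take a uniform prior on a compact subset of the invertibility region with $\theta^0$ in its interior. Let $\eta$ consist of the sample autocovariances at lags $0,1,2$, followed by any $d_T-3$ statistics, where $d_T=o(T)$. Let $\|\cdot\|$ be the Euclidean norm, and $|\cdot|$ the Euclidean norm of the first three coordinates.

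The map $b(\theta)=(1+\theta_1^2+\theta_2^2,\ \theta_1(1+\theta_2),\ \theta_2,\ 0,\dots,0)$ is bi-Lipschitz, since $1+\theta_2$ is bounded away from zero. So [V1] holds with $p=2$.

Each autocovariance has bias $O(1/T)$. It is a quadratic form $e'Ae$ with $\|A\|_F^2$ and $\|A\|_{op}$ both $O(1/T)$, uniformly in $\theta$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds the probability that it deviates from its mean by more than $u$ by $2\exp\{-c\min(u^2/\|A\|_F^2,\ u/\|A\|_{op})\}$. This gives [V2] with $v_T=\sqrt T$ and $\tau=2$.

The covariance matrices $\Sigma_\theta$ of the data have eigenvalues in $[1/C,C]$. Hence
$$\mathrm{KL}(P_0,P_\theta)\le C\|\Sigma_\theta-\Sigma_{\theta^0}\|_F^2\le CT\rho(\theta)^2.$$
Pinsker's inequality and Remark 3 give [L1] with $L_T=T$.

Thus $\Gamma_T\le3^{d_T}$. For any $N$ and any $\omega_T\to\infty$, ABC concentrates within distance $C\varepsilon+\omega_T\sqrt{d_T/T}$ of $\theta^0$, simultaneously at every tolerance for which its output is defined.

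## 5 Discussion

The worst-case behaviour of rejection ABC is governed by rare simulations in which a wrong parameter produces a plausible summary. Under [L1] and [L2], selection can magnify their probability by a factor of order $\Lambda_T$, and by no more. Both the consistency threshold and the concentration rate follow from this.

The necessity statements and lower bounds concern classes of summaries, and a particular summary may do better. We have assumed a correctly specified model, and have not addressed the limiting shape of the posterior or regression adjustment.

## 6 Appendix: Proofs

**Lemma 1.** *Consider finitely many closed balls in $(\mathbb R^d,\|\cdot\|)$, none containing the centre of another. No point lies in more than $K$ of them.*

**Proof.** Translate the point to the origin, and suppose it lies in balls with centres $s_1,\dots,s_n$, where $n\ge2$. Then $\|s_i-s_j\|>\max(\|s_i\|,\|s_j\|)$ for $i\ne j$, so no $s_i$ is zero. Put $w_i=s_i/\|s_i\|$. If $\|s_i\|\ge\|s_j\|$, the triangle inequality through the point $\|s_j\|w_i$ gives
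$$\|s_i\|<\|s_i-s_j\|\le\|s_i\|-\|s_j\|+\|s_j\|\,\|w_i-w_j\|.$$
Hence $\|w_i-w_j\|>1$, and $n\le K$. ∎

**Proof of Proposition 1.** Let
$$H=\{(\theta,z):\rho(\theta)>r,\ |\eta(z)-b(\theta)|>\rho(\theta)/2\},\qquad\xi=J(H)=\xi_T(r).$$
Write $W_\varepsilon=J_N(H\cap S_\varepsilon)/J_N(S_\varepsilon)$, with $0/0=0$.

*Part 1: reduction to $H$.* Suppose $|\eta(y)-b^0|\le r/2$. A pair in $S_\varepsilon$ with $\rho(\theta)>2\varepsilon+r$ satisfies
$$|\eta(z)-b(\theta)|\ge\rho(\theta)-\varepsilon-r/2>\rho(\theta)/2,$$
so it lies in $H$. It therefore suffices to show that $\Pr\{\sup_{\mathcal E}W_\varepsilon>t\}\le2R_T(\xi)/t$. If $q>0$, then $W_\varepsilon\le J_N(H)/q$ on $\mathcal E$, and Markov's inequality gives the bound $\xi/(qt)$. It remains to obtain the bound $2\beta_T(K\xi)/t$.

*Part 2: data drawn from $M$.* Let $\phi_N(y)=\Pr\{\sup_{\varepsilon\ge0}W_\varepsilon>t\mid y\}$. We claim that
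$$\int\phi_N\,dM\le2K\xi/t.\tag{5}$$
First let $N<\infty$. Take $N+1$ independent pairs from $J$, indexed by $0,\dots,N$, and put $s_i=\eta(z^i)$. Call $i$ *marked* if its pair lies in $H$. Call $i$ *exposed* if some closed ball centred at $s_i$ contains $s_j$ for exactly $n_i\ge1$ indices $j\ne i$, of which $k_i>tn_i$ are marked. The left side of (5) is the probability that $0$ is exposed.

Fix one such ball for each exposed index. Examine these balls in order of nonincreasing radius, and keep a ball if its centre lies in no ball already kept. The kept balls cover all exposed points. Because of the ordering, none contains the centre of another. By Lemma 1,
$$\#\{\text{exposed}\}\le\sum_{\text{kept}}(n_i+1)\le\frac2t\sum_{\text{kept}}k_i\le\frac{2K}t\,\#\{\text{marked}\}.$$
Taking expectations and using exchangeability proves (5) for finite $N$.

The function $\phi_\infty$ is an indicator. If $\phi_\infty(y)=1$, then some $\varepsilon$ has $J(H\cap S_\varepsilon)>tJ(S_\varepsilon)>0$, and the law of large numbers gives $\phi_N(y)\to1$ as $N\to\infty$. Fatou's lemma extends (5) to $N=\infty$.

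*Part 3: data drawn from $P_0$.* By (5), the definition of $\beta_T$, and (2),
$$\int\phi_N\,dP_0\le\beta_T(2K\xi/t)\le2\beta_T(K\xi)/t.\qquad∎$$

For the lower bounds we use the following theorem of Dvoretzky *et al.* (1951). Given finitely many finite atomless measures $\mu_j$ on a measurable space, and a measurable $\phi$ with values in $[0,1]$, there is an event $F$ with $\mu_j(F)=\int\phi\,d\mu_j$ for all $j$. By repeated application, any event can be split into any finite number of parts that have equal measure under each $\mu_j$.

For measurable $U\subset\Theta$, write $M_U=\int_UP_\theta\,\Pi(d\theta)$. Under [D], both $M$ and $M_U$ are atomless. Moreover, for $\lambda\in(0,1]$, every event $G$ has a subset $F$ with
$$M(F)=\lambda M(G),\qquad M_U(F)=\lambda M_U(G),\qquad\sup_\theta P_\theta(F)\le2\lambda.\tag{6}$$
To see this, apply the theorem on $G$, with $\phi=\lambda$, to $M$, $M_U$ and a finite $\lambda$-net of $\{P_\theta\}$ in total variation.

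**Lemma 2.** *Fix $T$ and assume [D]. Let $q>0$, $h>0$ and $\gamma\in(0,1/8)$. Suppose that $E$ and $F$ are disjoint events with*
$$M(F)\ge q/\gamma,\qquad M(E)\le\gamma^2KM(F)/2,\qquad M_U(F)\le\gamma^2M(F).\tag{7}$$
*Then there are $\varepsilon^*\in(0,h)$ and a summary $\tilde\eta$, with $\|\tilde\eta-b^0\|\le h$ on $E\cup F$ and $\|\tilde\eta-\eta\|\le3h$ elsewhere, such that ABC based on $\tilde\eta$ satisfies*
$$\Pr\{\hat\varepsilon=\varepsilon^*,\ \Pi_{\hat\varepsilon}(U)\le\gamma\mid y\}\ge1-8\gamma\qquad\text{for all }y\in E.$$

**Proof.** Put $n=\lfloor\gamma M(F)/q\rfloor\ge1$ and $f=M(F)/n$, so that $q/\gamma\le f\le2q/\gamma$. Split $F$ into parts $F_1,\dots,F_n$ that have equal measure under both $M$ and $M_U$. Split $E$ into parts $E_{ji}$, for $j\le n$ and $i\le K$, of equal $M$-measure. By (7),
$$M(F_j)=f,\qquad M_U(F_j)\le\gamma^2f,\qquad M(E_{ji})\le\gamma^2f/2\le\gamma q.$$

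Let $w_1,\dots,w_K$ be unit vectors at pairwise distances greater than one. Put $\varepsilon^*=h/(4n+2)$ and $s_j=b^0+4j\varepsilon^*w_1$. Define $\tilde\eta=s_j$ on $F_j$, and $\tilde\eta=s_j+\varepsilon^*w_i$ on $E_{ji}$. These values are within $h-\varepsilon^*$ of $b^0$. Outside $E\cup F$, put $\tilde\eta=\eta+3hw_1$ if $\|\eta-b^0\|\le h$, and $\tilde\eta=\eta$ otherwise. These values are farther than $h$ from $b^0$.

Let $y\in E_{ji}$. The distance $\|\tilde\eta(z)-\tilde\eta(y)\|$ is zero on $E_{ji}$, equals $\varepsilon^*$ on $F_j$, and exceeds $\varepsilon^*$ everywhere else. Set
$$X=J_N(\Theta\times E_{ji}),\qquad Y=J_N(\Theta\times F_j),\qquad Z=J_N\big(U\times(E_{ji}\cup F_j)\big).$$
Since $Nq\ge1$, the inequalities of Markov and Chebyshev give, conditionally on $y$,
$$\Pr(X\ge q)\le\gamma,\qquad\Pr(Y<f/2)\le\frac4{Nf}\le4\gamma,\qquad\Pr(Z>\gamma f/2)\le3\gamma.$$
These bounds also hold for $N=\infty$. Outside the three events, $X<q\le f/2\le Y$. Hence $\hat\varepsilon=\varepsilon^*$ and $\Pi_{\hat\varepsilon}(U)=Z/(X+Y)\le\gamma$. ∎

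**Proof of Theorem 1.**

*Part (a).* By [S2], choose $s>0$ with $\rho>3s$ outside $\aleph_\delta$. Take $\bar\varepsilon=s$, and apply Proposition 1 with $r=s$. Since $\xi_T(s)\le a_T(s/2)$, the bound tends to zero for every $t$.

*Part (b).* Wherever $q_T=0$, replace it by $\alpha_T$. This leaves $R_T(\alpha_T)$ unchanged and can only shrink $\mathcal E$. It is thus enough to prove (3) and (4) with $q_T>0$.

Work with large $T$ along a subsequence on which $R_T(\alpha_T)\to c$. For other $T$, take $\tilde\eta=\eta$, $F_T=\emptyset$ and $\varepsilon_T=1/T$. On the subsequence, $q_T\le2\alpha_T/c$ and $\beta_T(K\alpha_T)\ge c-o(1)$.

By [S1], there are $u_T\to0$ with $P_0\{|\eta-b^0|>u_T\}\to0$. Take a test whose power is within $1/T$ of the supremum defining $\beta_T(K\alpha_T)$. Replace it by an event with the same probabilities under $P_0$ and $M$, and intersect that event with $\{|\eta-b^0|\le u_T\}$. The result $E$ satisfies
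$$M(E)\le K\alpha_T,\qquad P_0(E)\ge c-o(1).$$

By [S2] and [D], choose $s>0$ with $\pi=\Pi(\rho>3s)>0$, and then $\delta>0$ with $\rho\le s$ on $U=\aleph_\delta$. The event $G=\{|\eta-b^0|>2s\}$ is disjoint from $E$ for large $T$. The triangle inequality gives
$$M(G)\ge\pi-a_T(s),\qquad M_U(G)\le a_T(s).$$
Choose $F_T\subset G$ as in (6), with $\lambda=A\alpha_T$ for a constant $A$. Then $M(F_T)\ge A\pi\alpha_T/2$ eventually, and $M_U(F_T)/M(F_T)\to0$. So (7) holds for all large $T$ if $A$ is large enough.

Apply Lemma 2 with $h=1/T$, and put $\varepsilon_T=\varepsilon^*$. Integrating its conclusion over $y\in E$ gives (4). Outside $F_T$ we have $|\tilde\eta-\eta|\le u_T+3/T$, and $\sup_\theta P_\theta(F_T)\le2A\alpha_T$. This proves (3).

*Part (c).* Members of $\mathcal S(\alpha)$ satisfy [S1] with $a_T(u)=O(\alpha_T)$, so sufficiency follows from (a) and (2). For necessity, apply (b) to any $\eta\in\mathcal S(\alpha)$. By (3), for each $u$, all large $T$ and all $\theta$,
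$$P_\theta\{|\tilde\eta-b(\theta)|>u\}\le P_\theta\{|\eta-b(\theta)|>u/2\}+P_\theta(F_T).\tag{8}$$
Thus $\tilde\eta\in\mathcal S(\alpha)$. ∎

**Proof of Corollary 1.** Splitting a test according to whether $f_0>Lm$ gives, for any $L>0$,
$$\beta_T(x)\le P_0(f_0>Lm)+Lx.\tag{9}$$

*Part (i).* Under [L1], take $L$ in (9) to be a large multiple of $L_T$. This shows that $\beta_T(K\alpha_T)\to0$ along any subsequence on which $KL_T\alpha_T\to0$. If $\alpha_T\Lambda_T\to0$, every subsequence has a further subsequence on which either $\alpha_T/q_T$ or $KL_T\alpha_T$ tends to zero. So under [L1] alone, for any nonnegative sequence $\alpha_T$,
$$\alpha_T\Lambda_T\to0\quad\Longrightarrow\quad R_T(\alpha_T)\to0.\tag{10}$$

Conversely, suppose that $\alpha_T\Lambda_T\ge c$ along a subsequence, where $c\in(0,1)$. By [L2], there is $B\ge1$ such that $E=\{m\le Bf_0/L_T\}$ has $P_0(E)\ge1/2$ for large $T$. The test $(c/B)1_E$ has level at most $c/L_T\le K\alpha_T$. Hence $R_T(\alpha_T)\ge c/(2B)$ on the subsequence. Now apply Theorem 1(c).

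*Part (ii).* Schwartz's (1965) lemma states that, under the Kullback–Leibler condition, $P_0(f_0>e^{cT}m)\to0$ for every $c>0$. By (9), $\beta_T(e^{-cT})\to0$ for every $c>0$.

Suppose that $a_T(u)\le e^{-cT}$ for large $T$, and that the stated minimum is $o(T)$. By (1), for each large $T$ at least one of $1/q_T$ and $K_T$ is at most $e^{cT/2}$. Therefore
$$R_T(a_T(u))\le\max\{e^{-cT/2},\ \beta_T(e^{-cT/2})\}\to0,$$
and Theorem 1(a) applies.

If instead the minimum is at least $cT$ along a subsequence, put $\alpha_T=\exp\{-c\min(c_0,1)T\}$. By (1), $R_T(\alpha_T)=1$ on that subsequence. Theorem 1(b) and (8) supply a summary in the class for which uniform consistency fails.

*Part (iii).* If $\Pi(\{\theta^0\})>0$, then $\beta_T(x)\le x/\Pi(\{\theta^0\})$. Since $K$ is bounded, Theorem 1(a) applies.

Otherwise take $\eta$ in the class, and $u_T\to0$ such that $E_T=\{|\eta-b^0|\le u_T\}$ has $P_0(E_T)\to1$. For each $u>0$, eventually $M(E_T)\le\Pi(\rho\le2u)+a_T(u)$. By [S2], it follows that $M(E_T)\to0$. The sequence $\alpha_T=M(E_T)+q_T+1/T$ tends to zero and has $R_T(\alpha_T)\to1$. Apply Theorem 1(b) and (8). ∎

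**Proof of Theorem 2.** Throughout, $x_T$ is bounded away from zero, because $\Gamma_T\ge2$.

*Part 1: the upper bound.* Let $1/v_T\le r\le u_0$ and $x=rv_T$. Applying [V1] and [V2] on the shells $\{2^jr<\rho\le\min(2^{j+1}r,u_0)\}$ gives
$$\xi_T(r)\le C\sum_{j\ge0}(2^jr)^p\,\psi(2^jx/C).$$
This bound also accounts for the region $\{\rho>u_0\}$. That region contributes at most $\psi(v_Tu_0/C)\int g\,d\Pi$, which is at most a constant times the term with $2^jr\le u_0<2^{j+1}r$. Summing the series,
$$v_T^p\,\xi_T(r)\le Cx^{p-\kappa}\qquad\text{or}\qquad v_T^p\,\xi_T(r)\le C\exp(-x^\tau/C),\tag{11}$$
in the polynomial and exponential cases respectively.

By decreasing $\omega_T$, we may assume that $r=\omega_Tr_T\to0$. Since $\Lambda_T\le\Gamma_Tv_T^p$, (11) bounds $\Lambda_T\xi_T(r)$ by $C\omega_T^{p-\kappa}$ or by $C\Gamma_T^{1-\omega_T^\tau/C}$. Both tend to zero, so $R_T(\xi_T(r))\to0$ by (10). Also $P_0\{|\eta-b^0|>r/2\}\to0$ by [V2]. Proposition 1 gives the first assertion of (a).

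*Part 2: the quantile tolerance.* Let $u=A(q^{1/p}+1/v_T)$, with $A$ a large constant. Let $D$ be the set of pairs with $\rho(\theta)\le u$ and $\|\eta(z)-b(\theta)\|\le u$. For large $T$, [V1] and [V2] give $J(D)\ge u^p/C\ge A^pq/C\ge2q$. By Chebyshev's inequality and $Nq\ge1$,
$$\Pr\{J_N(D)<q\}\le\frac4{NJ(D)}\le CA^{-p}.$$
If $J_N(D)\ge q$ and $\|\eta(y)-b^0\|\le u$, then $\hat\varepsilon\le3u$. Hence $\limsup\Pr(\hat\varepsilon>3u)\le CA^{-p}+C\psi(A/C)$, with $C$ free of $A$. This completes (a).

*Part 3: the lower bound for those $T$ with $qv_T^p>1$.* Here $\Gamma_T=2$ and $r_T\le Cq^{1/p}$. Keep $\tilde\eta=\eta$. Since $\Pi_{\hat\varepsilon}(\rho\le s)\le J_N(\rho\le s)/q$, Markov's inequality gives
$$\Pr\{\Pi_{\hat\varepsilon}(\rho\le s)>\gamma\}\le Cs^p/(q\gamma).$$
This is at most $\gamma$ for $s=c(q^{1/p}+r_T)$, if $c$ is small.

*Part 4: the lower bound for those $T$ with $qv_T^p\le1$.* Here $q^{1/p}\le Cr_T$. It therefore suffices to bound the posterior mass of $U=\{\rho\le r\}$, where $r=Ar_T$ and $A\ge1$ is a constant chosen below. All statements are for large $T$.

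By [V2] and [L2], choose $B\ge1$ so that
$$E=\{|\eta-b^0|\le B/v_T\}\cap\{m\le Bf_0/L_T\}$$
has $P_0(E)\ge1-\gamma$. If $L_T=v_T^p$, omit the second set. The first set has $M$-measure at most $\Pi(\rho\le2B/v_T)+\xi_T(2B/v_T)$, which is $O(v_T^{-p})$ by [V1] and (11). The second has $M$-measure at most $B/L_T$. In either case $M(E)\le C/\max(v_T^p,L_T)$.

Now $\Gamma_Tv_T^p=\max(2v_T^p,\Lambda_T)$ is at most $K\max(v_T^p,L_T)$, and also at most $2/q$. Thus
$$M(E)\le\frac{CK}{\Gamma_Tv_T^p},\qquad q\le\frac2{\Gamma_Tv_T^p},\tag{12}$$
with $C$ free of $A$.

By [V1], there is a constant $k>3$ such that $\Pi(3s<\rho\le ks)\ge2s^p$ for all small $s$. Put
$$G=\{2r<|\eta-b^0|\le(k+1)r\},\qquad\zeta=\sup_{\rho(\theta)\le u_0}P_\theta\{|\eta-b(\theta)|>r\}.$$
Then $\zeta\le C\psi(Ax_T/C)$. The triangle inequality gives $M(G)\ge2r^p(1-\zeta)$ and $M_U(G)\le Cr^p\zeta$. For large $A$, therefore, $G$ is disjoint from $E$, $M(G)\ge r^p$, and $M_U(G)\le\gamma^2M(G)$.

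Choose $F\subset G$ as in (6), with $\lambda=\psi(x_T)\le1$. The product $\lambda x_T^p$ equals $1/\Gamma_T$ in the polynomial case and $(\log\Gamma_T)^{p/\tau}/\Gamma_T$ in the exponential case. Hence
$$M(F)\ge\lambda r^p\ge\frac{A^p}{C\,\Gamma_Tv_T^p}.$$
By (12), all of (7) holds once $A$ is large. Fix such an $A$, and apply Lemma 2 with $h=1/v_T$. This gives
$$\Pr\{\Pi_{\hat\varepsilon}(U)\le\gamma\}\ge(1-\gamma)(1-8\gamma)\ge1-9\gamma.$$

It remains to check [V2] for $\tilde\eta$. For some constant $C_1$, we have $|\tilde\eta-\eta|\le C_1/v_T$ outside $F$, and $|\tilde\eta-\eta|\le C_1r_T$ everywhere. Put $x=v_Tu/(2C_1)$. By (6) and the monotonicity of $\psi$,
$$P_\theta\{|\tilde\eta-\eta|>u/2\}\le1\{x<1\}+2\psi(x_T)1\{x<x_T\}\le\{1/\psi(1)+2\}\,\psi(x).$$
Adding the bound [V2] for $\eta$ at $u/2$ proves [V2] for $\tilde\eta$, with $g$ increased by a constant and a larger $C$. ∎

## References

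Aldaz, J.M. 2021. Kissing numbers and the centered maximal operator. *Journal of Geometric Analysis*, 31. arXiv:1811.10478.

Arias-de-Reyna, J., Ball, K. and Villa, R. 1998. Concentration of the distances in finite dimensional normed spaces. *Mathematika*, 45, 245–252.

Bernton, E., Jacob, P.E., Gerber, M. and Robert, C.P. 2019. Approximate Bayesian computation with the Wasserstein distance. *J. Royal Statistical Soc. Series B*, 81, 235–269.

Biau, G., Cérou, F. and Guyader, A. 2015. New insights into approximate Bayesian computation. *Ann. Inst. H. Poincaré Probab. Statist.*, 51, 376–403.

Clarke, B.S. and Barron, A.R. 1990. Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Information Theory*, 36, 453–471.

Dean, T.A., Singh, S.S., Jasra, A. and Peters, G.W. 2014. Parameter estimation for hidden Markov models with intractable likelihoods. *Scandinavian Journal of Statistics*, 41, 970–987.

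Dvoretzky, A., Wald, A. and Wolfowitz, J. 1951. Relations among certain ranges of vector measures. *Pacific Journal of Mathematics*, 1, 59–74.

Frazier, D.T., Kelly, R., Drovandi, C. and Warne, D.J. 2024. The statistical accuracy of neural posterior and likelihood estimation. arXiv:2411.12068.

Frazier, D.T., Martin, G.M. and Robert, C.P. 2015. On consistency of approximate Bayesian computation. arXiv:1508.05178.

Frazier, D.T., Martin, G.M., Robert, C.P. and Rousseau, J. 2018. Asymptotic properties of approximate Bayesian computation. *Biometrika*, 105, 593–607.

Kleijn, B.J.K. 2021. Frequentist validity of Bayesian limits. *Ann. Statist.*, 49, 182–202.

Lawless, C., Robert, C.P., Rousseau, J. and Ryder, R.J. 2023. Asymptotics of approximate Bayesian computation when summary statistics converge at heterogeneous rates. arXiv:2311.10080.

Legramanti, S., Durante, D. and Alquier, P. 2025. Concentration of discrepancy-based approximate Bayesian computation via Rademacher complexity. *Ann. Statist.*, 53. arXiv:2206.06991.

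Li, W. and Fearnhead, P. 2018. On the asymptotic efficiency of approximate Bayesian computation estimators. *Biometrika*, 105, 285–299.

Marin, J-M., Pillai, N., Robert, C.P. and Rousseau, J. 2014. Relevant statistics for Bayesian model choice. *J. Royal Statistical Soc. Series B*, 76, 833–859.

Nguyen, H.D. 2026. On the minimax-rate optimality of approximate Bayesian computation in nonparametric problems. arXiv:2608.15648.

Rudelson, M. and Vershynin, R. 2013. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18, no. 82.

Schwartz, L. 1965. On Bayes procedures. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 4, 10–26.

Stone, C.J. 1977. Consistent nonparametric regression. *Ann. Statist.*, 5, 595–620.

Swanepoel, K.J. 2017. Combinatorial distance geometry in normed spaces. arXiv:1702.00066.

Talata, I. 1998. Exponential lower bound for the translative kissing numbers of $d$-dimensional convex bodies. *Discrete and Computational Geometry*, 19, 447–455.
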